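# MID Property in the Time Domain: Multiplicity $n+m$ Forces a Nonnegative Fundamental Solution for Retarded Single-Delay Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicity-induced dominancy (MID) fixes the decay rate of a delay system. This paper asks whether it also excludes oscillations during the transient. We consider scalar linear equations of order $n$ with one delay, whose delayed part has order $m\le n$. For $m<n$, we prove that a real characteristic root of multiplicity $n+m$ always makes the fundamental solution nonnegative, and that multiplicity $n+m-1$ does not suffice. For $m=n$, the conclusion holds when the root is dominant. It also holds for $n+m+1$ arbitrary real roots if $m<n$, for $n+m$ arbitrary real roots if $m\le n-2$, and for a dominant real root of multiplicity at least $(n+m+1)/3+\min(n,2m)+2$. As an application, we find exactly which delays make the triple-root PD tuning of the nonlinear pendulum globally stabilizing.

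## I. Introduction

For an ordinary differential equation, making all characteristic roots coalesce on the real axis has two effects: it prescribes the decay rate, and it makes the impulse response nonnegative. With a delay, only finitely many roots can coalesce, and infinitely many oscillatory modes remain.

The first effect often survives, and is known as *multiplicity-induced dominancy* (MID). A root of the maximal multiplicity $n+m+1$ is always a rightmost root [1], [2]. Boussaada, Mazanti, Niculescu, and Benarab [3] described the one-parameter family with a root of the *intermediate* multiplicity $n+m$ and gave a sufficient condition for its dominance. That study is continued in [4] for multiplicities larger than $n$. Dominance induced by distinct real roots is treated in [5] for $m=0$. These results locate the spectrum, but do not determine the sign of the impulse response.

The second effect belongs to nonoscillation theory [6], [7]. For $(n,m)=(1,0)$, it is classical that one real root makes the fundamental solution positive. The closest work in the MID setting is that of Gulgonul [8], who studies this sign for $n=m=1$, triple root included, as the absence of overshoot in PI control of a pure delay. We know of no result deducing the sign from the multiplicity for general $n$ and $m$.

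This paper makes three contributions. First, a real root of multiplicity at least $n+m$ forces a nonnegative fundamental solution, unconditionally in the retarded case and under dominance in the neutral case (Theorem 8). In the retarded case the roots may be distinct, provided that there are at least $\max(n+m,2m+2)$ of them (Theorem 6). Second, MID implies nonnegativity for all multiplicities above an explicit threshold (Theorem 10), which is asymptotically optimal for fixed $m$ (Proposition 11). Third, we obtain the exact range of delays for which the pendulum controller of [3], studied there locally, is globally stabilizing. The method is to write the reciprocal of the characteristic function in terms of positive real functions.

Section II collects the prerequisites and states the problem. Section III contains the main results, Section IV treats the pendulum, and Section V lists the cases left open.

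*Notations.* The open right half-plane is $\mathbb C_+$. Roots are counted with multiplicity and sets of roots are multisets: $R\cup\{s\}$ adds one copy of $s$, and $R\setminus\{s\}$ removes one. Removable singularities of quotients are understood to be removed.

## II. Prerequisites and Problem Formulation

Consider the equation
$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{m}\alpha_ky^{(k)}(t-\tau)=f(t),\tag{1}$$
with real coefficients, $\tau>0$, $n\ge1$, and $0\le m\le n$. It is *retarded* if $m<n$ and *neutral* if $m=n$. Its characteristic function is
$$\Delta(\lambda)=\lambda^n+\sum_{k=0}^{n-1}a_k\lambda^k+e^{-\lambda\tau}\sum_{k=0}^m\alpha_k\lambda^k .$$
A real root is *dominant* if no root has a larger real part.

The *fundamental solution* $h$ is the right-continuous function on $[0,\infty)$ with Laplace transform $1/\Delta$. For zero initial data, $y=h*f$. Replacing $\Delta(\lambda)$ by $\tau^n\Delta(\lambda_0+z/\tau)$, with $\lambda_0\in\mathbb R$, rescales time and multiplies $h$ by a positive function. In proofs about the sign of $h$, we therefore take $\tau=1$ and move a chosen real root to $0$.

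With this normalization and $m\ge1$, the origin has multiplicity at least $n+m$ if and only if, for some $A\in\mathbb R$,
$$\Delta(z)=\frac{z^{n+m}}{(m-1)!}\int_0^1t^{m-1}(1-t)^{n-1}(1-At)e^{-zt}\,dt\tag{2}$$
(see [3, Sec. III-B]).

### A. Laplace Transforms of Nonnegative Measures

Let $\mathcal P$ be the set of functions which, on some right half-plane, are Laplace transforms of nonnegative measures on $[0,\infty)$. Thus $h\ge0$ if and only if $1/\Delta\in\mathcal P$. The set $\mathcal P$ contains $1/(z-r)$ for real $r$, and is closed under sums, products, and real translations of $z$. If $g\in\mathcal P$ and $g(x)<1$ for large real $x$, then $1/(1-g)\in\mathcal P$.

By Landau's theorem [9, Ch. II, Thm. 5b], the abscissa of convergence of the transform of a nonnegative measure, when finite, is a singular point. This gives the following fact.

**Lemma 1.** *If $h\ge0$, then $\Delta$ has a dominant real root.*

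### B. Motivating Example: Dominance Does Not Decide the Sign

The origin is a dominant root of both $z(z^2+1)$ and $z(z^2+1)^2$. The corresponding fundamental solutions are $1-\cos t$ and $1-\cos t-\frac t2\sin t$. The second changes sign, so the converse of Lemma 1 fails. The first is a classical source of positivity results (see [10]), and we use it in the following form.

### C. Positive Real Functions

A function $\phi$ is *positive real* (PR) if it is holomorphic with $\Re\phi\ge0$ in $\mathbb C_+$ and is real on $(0,\infty)$. Sums of PR functions and reciprocals of nonzero PR functions are PR. Every PR function has the Herglotz–Cauer representation
$$\phi(z)=az+\int_{[0,\infty)}\frac{z}{z^2+\omega^2}\,d\nu(\omega),\tag{3}$$
where $a\ge0$, $\nu\ge0$, and $\int(1+\omega^2)^{-1}d\nu<\infty$.

**Lemma 2.** *If $\phi$ is PR, then $\phi/z^2$ is the Laplace transform of a function $K\ge0$. If, moreover, $\phi(x)/x\to\ell<\infty$ as $x\downarrow0$, then $K\le2\ell$.*

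*Proof.* By (3) and Tonelli's theorem,
$$K(t)=a+\int\frac{1-\cos\omega t}{\omega^2}\,d\nu(\omega),$$
the integrand being $t^2/2$ at $\omega=0$. By monotone convergence, $\ell=a+\int\omega^{-2}d\nu$. ∎

### D. Problem Formulation

We address the following question: *which multiplicities of a real characteristic root, or which numbers of real roots, guarantee that $h(t)\ge0$ for all $t\ge0$?*

## III. Main Results

### A. Quasipolynomials with Prescribed Real Roots

For $p,q\ge-1$, let $\mathcal V_{p,q}$ be the space of functions $P(z)+Q(z)e^{-z}$, where $P,Q$ are real polynomials with $\deg P\le p$ and $\deg Q\le q$. Degree $-1$ means the zero polynomial. An element is *monic* if its coefficient of $z^p$ is $1$. The space has dimension $p+q+2$ and, by Rolle's theorem, a nonzero element has at most $p+q+1$ real roots.

Let $p\ge0$ and let $R$ consist of $p+q+1$ real numbers. By this bound, the elements of $\mathcal V_{p,q}$ vanishing on $R$ are the multiples of a unique monic element $E^R_{p,q}$. These functions are the remainders in rational interpolation of the exponential [11]. We omit $R$ when all its elements are $0$. For instance,
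$$E_{0,0}=1-e^{-z},\qquad E_{1,0}=z-1+e^{-z},\qquad E_{1,1}=z-2+(z+2)e^{-z}.$$

The function $E=E^R_{p,q}$ has the following properties.

- It has no further real root, so $E(z)/\prod_{r\in R}(z-r)>0$ on $\mathbb R$.
- If $q\ge0$, its coefficient of $z^qe^{-z}$ is nonzero by the root bound. Letting $z\to-\infty$ shows that this coefficient is $(-1)^{p+1}c(E)$ with $c(E)>0$.
- It depends continuously on $R$, as one sees by writing the interpolation conditions with divided differences.
- If $q\ge0$, the reflection $E(z)\mapsto e^{-z}E(-z)$ gives
$$c(E^{-R}_{q,p})=1/c(E^R_{p,q}).\tag{4}$$

**Lemma 3.** *If $p,q\ge0$ and $s\ge\max R$, then*
$$c\big(E^{R\cup\{s\}}_{p+1,q}\big)\ge(p+1)\,c(E^R_{p,q}),\qquad c\big(E^{R\cup\{s\}}_{p,q+1}\big)\ge\frac{c(E^R_{p,q})}{q+1}.$$

*Proof.* By continuity, we may assume that $R$ consists of $d=p+q+1$ distinct points $r_j$. Put $E=E^R_{p,q}$, $H=E^R_{p+1,q-1}$, and $V=H/E$. The function $V$ is analytic and positive on $\mathbb R$. For every real $s$, we have $E^{R\cup\{s\}}_{p+1,q}=H-V(s)E$, and hence
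$$V(s)=c\big(E^{R\cup\{s\}}_{p+1,q}\big)/c(E).$$
By the root bound in $\mathcal V_{p+1,q}$, $V$ is injective. It tends to $+\infty$ at $+\infty$, so it is increasing.

The functions $D_j=E^{R\setminus\{r_j\}}_{p,q-1}$ form a basis of $\mathcal V_{p,q-1}$, a space which contains $E+E'$. Evaluation at $r_j$ gives
$$E+E'=\sum_jw_jD_j,\qquad w_j=E'(r_j)/D_j(r_j)>0.\tag{5}$$
Comparing coefficients of $z^p$ yields $\sum w_j=1$.

Next, $(z-r_j)D_j-H$ belongs to $\mathcal V_{p,q}$ and vanishes on $R$, so it equals $\kappa_jE$ for some real $\kappa_j$. Dividing by $E$ and letting $z\to r_j$ gives $1/w_j=V(r_j)+\kappa_j$.

Let $\ell$ be the coefficient of $z^qe^{-z}$ in $E$. The coefficient of $z^{q-1}e^{-z}$ is $\kappa_j\ell$ in $D_j$ and $q\ell$ in $E+E'$. Thus (5) gives $\sum w_j\kappa_j=q$. This also holds for $q=0$, where all $\kappa_j$ vanish. Therefore
$$\sum_jw_jV(r_j)=d-q=p+1,$$
and so $V(\min R)\le p+1\le V(\max R)$.

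The right inequality proves the first claim. The left inequality, applied to $(q,p,-R)$ and combined with (4), proves the second. ∎

Lemma 3 supplies the bounds needed for a continued fraction argument of classical type [12].

**Proposition 4.** *Let $p\ge0$, $-1\le q\le p$, $R\subset(-\infty,0]$, and $E=E^R_{p,q}$.*

*(i) The function $X=E^{R\cup\{0\}}_{p+1,q}/(zE)$ is holomorphic in $\mathbb C_+$, where $\Re X\ge1/2$.*

*(ii) If $F$ is monic in $\mathcal V_{p+1,q}$, vanishes on $R$, and has no positive root, then $F/(zE)$ is PR.*

*Proof.* (i) If $q=-1$, then $X=1$. Let $q\ge0$, let $R_j$ be $R$ with $j$ additional copies of $0$, and set
$$E_k=E^{R_{2k}}_{p+k,q+k},\qquad H_k=E^{R_{2k+1}}_{p+k+1,q+k},\qquad X_k=\frac{H_k}{zE_k}.$$
Each $X_k$ is holomorphic at $0$, and $X_0=X$. We have
$$(1+\rho_k)H_k=zE_k+\rho_kE_{k+1},\qquad zH_k-H_{k+1}=\gamma_kE_{k+1},\tag{6}$$
where
$$\rho_k=\frac{c(E_k)}{c(E_{k+1})},\qquad\gamma_k=\frac{c(H_k)+c(H_{k+1})}{c(E_{k+1})}.$$
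Indeed, this choice of $\rho_k$ cancels the term $z^{q+k+1}e^{-z}$ on the right of the first identity, which then follows from uniqueness. The left side of the second identity lies in $\mathcal V_{p+k+1,q+k+1}$ and vanishes on $R_{2k+2}$, and its leading delayed coefficient determines $\gamma_k$. By Lemma 3,
$$0<\rho_k\le\frac{q+k+1}{p+k+1}\le1,\qquad\gamma_k\ge p+k+2\ge2 .$$

From (6), $X_k=T_k(X_{k+1})$, where
$$T_k(\xi)=\Big[1+\rho_k\Big(1-\frac{z}{\gamma_k+z\xi}\Big)\Big]^{-1}.$$
These maps have three properties.

1. If $z\in\mathbb C_+$ and $\Re\xi\ge1/2$, then $\Re T_k(\xi)\ge1/2$. To see this, apply the equivalence $\Re w>1/2\iff|1-1/w|<1$ first to $w=\gamma_k/z+\xi$ and then to $w=T_k(\xi)$.
2. If $|z|\le1$ and $|\xi|\le1$, then $|z/(\gamma_k+z\xi)|\le1$, and hence $|T_k(\xi)|\le1$.
3. If $\xi,\tilde\xi$ are holomorphic at $0$, then $T_k(\xi)-T_k(\tilde\xi)=O(z^2)(\xi-\tilde\xi)$.

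Consider the rational functions $X^{(N)}=T_0\circ\dots\circ T_{N-1}(1)$. By properties 2 and 3, they are bounded by $1$ on the unit disc and $X-X^{(N)}=O(z^{2N})$. Hence they converge to $X$ near $0$.

By property 1, $|1-1/X^{(N)}|\le1$ in $\mathbb C_+$. Vitali's theorem and the identity theorem give $|1-1/X|\le1$ there. By the maximum principle, $1/X$ does not vanish in $\mathbb C_+$, which proves (i).

(ii) We have $F=E^{R\cup\{0\}}_{p+1,q}+\kappa E$ with $\kappa=(F/E)(0)$. Since $F/E>0$ on $(0,\infty)$, we get $\kappa\ge0$, and $F/(zE)=X+\kappa/z$ is PR. ∎

### B. Nonnegativity Induced by Real Roots

**Lemma 5.** *Let $m<n$, and let $\Delta$ be monic in $\mathcal V_{n,m}$ with at least $n+m$ real roots, the largest being $0$. Let $R$ consist of the $n+m$ largest, and set $E=E^R_{n-1,m}$ and $D=E^{R\setminus\{0\}}_{n-1,m-1}$. Then $zE/\Delta$ is PR, and*
$$\Delta=zD-\gamma E\tag{7}$$
*for some $\gamma\in\mathbb R$. If $\gamma\ge0$, which holds whenever $\Delta$ has $n+m+1$ real roots, then $z^2D/\Delta$ is PR.*

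*Proof.* The first claim follows from Proposition 4(ii). The function $zD-\Delta$ lies in $\mathcal V_{n-1,m}$ and vanishes on $R$, which gives (7). Consequently,
$$z^2D/\Delta=z+\gamma\,zE/\Delta$$
is PR when $\gamma\ge0$. If $\Delta$ vanishes on $R\cup\{s\}$ with $s$ real, then $\gamma=(zD/E)(s)>0$. ∎

**Theorem 6.** *The fundamental solution of (1) is nonnegative in each of the following cases:*

*(a) $m<n$ and $\Delta$ has $n+m+1$ real roots;*

*(b) $m\le n-2$ and $\Delta$ has at least $n+m$ real roots.*

*Proof.* Move the largest real root to $0$ and use the notation of Lemma 5.

(a) By Lemmas 5 and 2, $D/\Delta\in\mathcal P$. If $m=0$, then $D$ is a monic polynomial with only real roots. Otherwise, $D$ satisfies the assumption of (a) for $(n-1,m-1)$. By induction on $m$, $1/D\in\mathcal P$, and so $1/\Delta\in\mathcal P$.

(b) If $\gamma\ge0$, the same argument applies. Let $\gamma<0$. Since $m<n-1$, Lemma 5 applies to $E$ itself and shows that $z^2G/E$ is PR, where
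$$G=E^{R\setminus\{0,\min R\}}_{n-2,m-1}.$$
By Proposition 4(ii), $D/(zG)$ is also PR. Hence
$$\frac{\Delta}{z^2G}=\frac{D}{zG}+|\gamma|\frac{E}{z^2G}$$
is PR, and Lemma 2 gives $G/\Delta\in\mathcal P$. Finally, $1/G\in\mathcal P$, by (a) if $m\ge1$ and trivially if $m=0$. ∎

### C. The Intermediate Multiplicity $n+m$

Two families of low order require a direct estimate.

**Lemma 7.** *Let $B(z)$ be either a constant in $[0,1]$ or $\sigma/(z+\sigma)$ with $\sigma>0$, and set*
$$\Gamma=z(1+Be^{-z})-(1+B)(1-e^{-z}).$$
*Then $1/\Gamma\in\mathcal P$.*

*Proof.* Set
$$Z=\frac{1-B}{1+B},\qquad\Lambda=\coth\frac z2-\frac2z=\sum_{k\ge1}\frac{4z}{z^2+4\pi^2k^2}.$$
Here $Z$ is a constant in $[0,1]$ or $z/(z+2\sigma)$, so both functions are PR. By Lemma 2, $\hat J=1/(z^2(Z+\Lambda))$ is the transform of a function $J\ge0$. Since $\Gamma=\frac12(1+B)\,z\,(1-e^{-z})(Z+\Lambda)$, we have $z(1+Be^{-z})/\Gamma=1+2z\hat J$, that is,
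$$\frac1\Gamma=\frac{1}{1-B^2e^{-2z}}\,(1-Be^{-z})\Big(\frac1z+2\hat J\Big).$$
The first factor is in $\mathcal P$, and $Be^{-z}$ is the transform of a nonnegative measure of mass at most $1$ carried by $[1,\infty)$. It therefore suffices to prove that
$$J(t)\ge J(t')\quad\text{whenever } t'\ge0 \text{ and } t\ge t'+1.\tag{8}$$

Write $1/\Lambda=6/z+\Lambda_1$, where $\Lambda_1=z/10+O(z^3)$. The function $\Lambda_1$ is PR, because it is obtained from $1/\Lambda$ by removing the atom at $0$ in (3). With $S=z/(z+6Z)$, direct computation gives
$$\hat J=\frac{6S}{z^3}+S^2\,\frac{\psi}{z^2},\qquad\psi=\frac1{1/\Lambda_1+ZS}.\tag{9}$$
The function $ZS$ is zero or equals $1/(1/Z+6/z)$, so $\psi$ is PR. Moreover, $\psi(x)/x\to1/10$ as $x\downarrow0$. By Lemma 2, $\psi/z^2$ is the transform of a function $K$ with $0\le K\le1/5$.

For both forms of $Z$, we have $S=1-\beta/(z+\eta)$ with $0\le\beta\le\min(6,\eta)$. Put $v(t)=\beta e^{-\eta t}$, so that
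$$\int_0^tv\le1-e^{-\beta t}\le1-e^{-6t}.$$
The second term of $\hat J$ in (9) is the transform of $K-2v*K+v*v*K$, whose values lie in $[-2/5,2/5]$. The first is the transform of a function $J_0$ with $J_0(0)=J_0'(0)=0$ and
$$J_0''(t)=6\Big(1-\int_0^tv\Big)\ge6e^{-6t}.$$
For $t,t'$ as in (8), convexity gives
$$J_0(t)-J_0(t')\ge J_0(1)\ge6\int_0^1(1-s)e^{-6s}ds>\frac56 .$$
Thus $J(t)-J(t')>\frac56-\frac45>0$. ∎

**Theorem 8.** *Let $\lambda_0$ be a real root of $\Delta$ of multiplicity at least $n+m$.*

*(a) If $m<n$, then $h\ge0$.*

*(b) If $m=n$, the following are equivalent: $\lambda_0$ is dominant; $|\alpha_n|\le e^{\lambda_0\tau}$; $h\ge0$ and $\lambda_0$ is the largest real root.*

*Proof.* We take $\tau=1$ and $\lambda_0=0$, and begin with (b).

Put $D=E_{n-1,n-1}$ and $H=E_{n,n-1}$. The monic elements of $\mathcal V_{n,n}$ vanishing to order $2n$ at $0$ form an affine line, so
$$\Delta=(1-A)zD+AH$$
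for some $A\in\mathbb R$. By (4), $c(D)=1$, and hence $\alpha_n=(-1)^n(1-A)$.

If $\alpha_n\ne0$, there is a chain of roots whose real parts tend to $\log|\alpha_n|$ [13, Ch. 12]. Thus dominance implies $|\alpha_n|\le1$. By Lemma 1, the third condition implies dominance. It remains to derive the third condition from $0\le A\le2$.

By Proposition 4(i), $\Delta/(zD)=1-A+AH/(zD)$ is a nonzero PR function. In particular, $\Delta$ has no positive root. We prove $1/\Delta\in\mathcal P$ by induction on $n$.

For $n=1$, we have $\Delta=z(1+be^{-z})-(1+b)(1-e^{-z})$ with $b=\alpha_1\in[-1,1]$. Lemma 7 covers $b\ge0$. If $b<0$, then $\Delta=z(1-g)$, where
$$g=|b|e^{-z}+(1+b)\frac{1-e^{-z}}z\in\mathcal P,$$
and so $1/\Delta\in\mathcal P$.

Let $n\ge2$. The function $z(D+D')-(2n-1)D$ is monic in $\mathcal V_{n,n-1}$ and is $O(z^{2n})$, so it equals $H$. For $\Delta_1=D+AD'$, this gives
$$z\Delta_1=\Delta+A(2n-1)D.$$
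It follows that $z^2\Delta_1/\Delta=z+A(2n-1)\,zD/\Delta$ is PR, and $\Delta_1/\Delta\in\mathcal P$ by Lemma 2. The function $\Delta_1$ is monic in $\mathcal V_{n-1,n-1}$, vanishes to order at least $2n-2$ at $0$, and has the same leading delayed coefficient as $\Delta$. Its parameter is therefore $2-A\in[0,2]$. The induction hypothesis gives $1/\Delta_1\in\mathcal P$, and (b) follows.

We record one consequence. The function $E_{n,n}$ has parameter $A=2$, so $1/E_{n,n}\in\mathcal P$ for $n\ge1$. This is also clear for $n=0$. For $\Delta=E_{n,n}$ with $n\ge2$, the function $\Delta_1$ has parameter $0$ and equals $zE_{n-2,n-2}$. Hence
$$\frac z{E_{n,n}}=\frac{\Delta_1}{E_{n,n}}\cdot\frac1{E_{n-2,n-2}}\in\mathcal P\qquad(n\ge2).\tag{10}$$

We now prove (a). By Theorem 6, we may assume that $m=n-1$ and that $0$ is the only real root. Then (7) reads $\Delta=zE_{m,m-1}-\gamma E_{m,m}$. If $\gamma\ge0$, the proof of Theorem 6(a) applies. Let $\sigma=-\gamma>0$.

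- If $m\ge2$, Lemmas 5 and 2 give $E_{m,m}/(z\Delta)\in\mathcal P$. Multiplying by (10) gives $1/\Delta\in\mathcal P$.
- If $m=1$, then $\Delta=zE_{1,0}+\sigma E_{1,1}=(z+\sigma)\Gamma$ with $B=\sigma/(z+\sigma)$, and Lemma 7 applies.
- If $m=0$, then $\Delta=z+\sigma-\sigma e^{-z}$ and $1/\Delta=\sum_{j\ge0}\sigma^je^{-jz}/(z+\sigma)^{j+1}\in\mathcal P$. ∎

**Remark 9.** Part (a) places no restriction on $A$ in (2). The mean of $t$ for the weight $t^{m-1}(1-t)^{n-1}e^{-zt}$ decreases from $m/(n+m)$ to $0$ as $z$ runs over $[0,\infty)$. Hence $\lambda_0$ is the largest real root exactly when $A\le(n+m)/m$. By Lemma 1, for $1\le m<n$, this is also the range in which it is dominant.

### D. Lower Multiplicities

**Theorem 10.** *Let $m\le n$, and let $\lambda_0$ be a dominant real root of $\Delta$ of multiplicity*
$$M\ge\frac{n+m+1}{3}+\min(n,2m)+2 .$$
*Then $h\ge0$. In particular, if $2n\ge7m+4$, every dominant real root of multiplicity larger than $n$ gives $h\ge0$.*

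*Proof.* Take $\tau=1$ and $\lambda_0=0$. Let $\Theta$ be the continuous argument of $\Delta$ in $\mathbb C_+$ that vanishes on $(0,\infty)$. It extends continuously to the imaginary axis away from the roots. Set $k=M-\min(n,2m)-2$, an integer with $3k\ge n+m+1$. We will show that $\Theta$ is bounded and that
$$k\frac\pi2\le\Theta(i\omega)\le3k\frac\pi2\quad\text{for almost every }\omega>0.\tag{11}$$
Granting this, the argument of $\phi=z^2\Delta^{-1/k}$ is a bounded harmonic function whose boundary values lie in $[-\pi/2,\pi/2]$ almost everywhere. Thus $\phi$ is PR, and $1/\Delta=(\phi/z^2)^k\in\mathcal P$ by Lemma 2.

*Step 1: the upper bound and a first lower bound.* By the product formula for the Cartwright class [14, Lecture 17], a monic $F\in\mathcal V_{n,m}$ with nonzero roots $z_j$ satisfies
$$F(z)=Cz^le^{-\delta z}\lim_{T\to\infty}\prod_{|z_j|<T}(1-z/z_j),\tag{12}$$
where $\delta=0$ if $F$ is a polynomial and $\delta=1/2$ otherwise. If $F$ has no root in $\mathbb C_+$, then $\Re(1+F'/F)\ge1/2$ there, as in the Gauss–Lucas theorem. So $F+F'$ has no root in $\mathbb C_+$, and its argument differs from that of $F$ by at most $\pi/2$.

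Applying $F\mapsto F+F'$ to $\Delta$ a total of $m+1$ times produces a monic real polynomial of degree $n$. It has no root in $\mathbb C_+$ and vanishes to order at least $M-m-1$ at $0$. Its argument at $i\omega$, $\omega>0$, therefore lies between $(M-m-1)\pi/2$ and $n\pi/2$. Hence $\Theta$ is bounded and
$$(M-2m-2)\frac\pi2\le\Theta(i\omega)\le(n+m+1)\frac\pi2 .$$

*Step 2: the bound $\Theta(i\omega)\ge(M-n-2)\pi/2$.* Write $\Delta=P+Qe^{-z}$ and put $\Delta^*(z)=e^{-z}\Delta(-z)$. By (12) and the conjugate symmetry of the roots, $|\Delta^*|\le|\Delta|$ in $\mathbb C_+$.

If one of $\Delta\pm\Delta^*$ vanishes identically, the other is $2\Delta$. Otherwise, neither has a root in $\mathbb C_+$, and $\Theta$ lies between their arguments $\Theta+\arg(1\pm\Delta^*/\Delta)$. It thus suffices to prove the bound for each nonzero function
$$F=\Delta\pm\Delta^*=U(z)\pm U(-z)e^{-z},\qquad U(z)=P(z)\pm Q(-z).$$
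Since $F=O(z^M)$, the limit of $\arg F(i\omega)$ as $\omega\downarrow0$ is at least $M\pi/2$. We show that the argument never falls more than $(n+2)\pi/2$ below this limit.

The factor of $U$ that carries its roots on the imaginary axis is even or odd, so it divides $F$. Its argument is nondecreasing along the axis. After dividing by it, we may assume that $U$ has no such root. Then $\arg U(i\omega)$ falls by at most $n\pi/2$, since each real root contributes at most $\pi/2$ and each conjugate pair at most $\pi$.

On the axis, $|F/U-1|=1$, so $\arg(F/U)$ takes its values in the intervals $2\pi j+[-\pi/2,\pi/2]$, $j\in\mathbb Z$. It is continuous between roots of $F$. Being a boundary value from $\mathbb C_+$, it jumps upward at each root. It therefore never passes to a lower interval, and falls by at most $\pi$.

Together, Steps 1 and 2 give (11). ∎

The next result shows that $n+m$ cannot be lowered in Theorem 8(a), and that for fixed $m$ the threshold $n/3+O(1)$ in Theorem 10 is optimal.

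**Proposition 11.** *(a) If $m<n$ and $n+m\ge2$, some equation (1) has a real root of multiplicity $n+m-1$ and a fundamental solution that changes sign.*

*(b) If $M\ge1$ and $n\ge3M+2$, some equation (1) has a dominant real root of multiplicity $M$ and a fundamental solution that changes sign.*

*Proof.* (a) Prescribe the roots $\varepsilon(1\pm i)$ and $n+m-1$ roots at $0$. Written with divided differences, these conditions on a monic element of $\mathcal V_{n,m}$ perturb the nonsingular system defining $E_{n,m}$. For small $\varepsilon>0$, they have a unique solution $\Delta_\varepsilon$, which is real and tends to $E_{n,m}$.

The quotient of $\Delta_\varepsilon$ by $z^{n+m-1}((z-\varepsilon)^2+\varepsilon^2)$ converges locally uniformly to $E_{n,m}/z^{n+m+1}$, which is positive on $\mathbb R$. Moreover, $\Delta_\varepsilon(x)>0$ for large $x$, uniformly in $\varepsilon$. So, for small $\varepsilon$, $\Delta_\varepsilon$ has roots in $\mathbb C_+$ but no positive root. By Lemma 1, $h$ takes negative values, while it is positive for small $t>0$.

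(b) For $\Delta=z^M(z^2+1)^{M+1}(z+1)^{n-3M-2}$, one has $h(t)=Ct^M\cos(t+\varphi)+O(t^{M-1})$ with $C\ne0$. The sign change and the dominance persist if one moves the roots $\pm i$ slightly to the left and then adds a sufficiently small multiple of $e^{-z}-\sum_{j<M}(-z)^j/j!$. This gives an example with a nonzero delayed term. ∎

### E. Gains and Nonlinear Perturbations

The use of a nonnegative Green function to obtain sharp stability bounds of Aizerman type is known, see Gil' [15]. The theorems above make it available for MID designs.

**Corollary 12.** *Assume that $m<n$, that $h\ge0$, and that all real roots of $\Delta$ are negative.*

*(a) The step response from $f$ to $y$ is nondecreasing, and the $L^p$ gain is $1/\Delta(0)$ for every $p\in[1,\infty]$.*

*(b) If $0\le\kappa<\Delta(0)$, all solutions of (1) with $|f(t)|\le\kappa\max_{[t-\tau,t]}|y|$ decay exponentially, with uniform constants. This fails for $\kappa=\Delta(0)$.*

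*Proof.* By Lemma 1, the unforced equation is exponentially stable, and $\|h\|_{L^1}=\int h=1/\Delta(0)$. Part (a) follows from Young's inequality, whose bound is approached by long constant pulses.

For (b), choose $\varepsilon>0$ such that all roots satisfy $\Re\lambda<-\varepsilon$ and $\kappa e^{\varepsilon\tau}<\Delta(-\varepsilon)$. Write $y=y_0+h*f$, where $y_0$ is the unforced solution. Then $N(t)=\max_{-\tau\le s\le t}e^{\varepsilon s}|y(s)|$ satisfies
$$N(t)\le C+\frac{\kappa e^{\varepsilon\tau}}{\Delta(-\varepsilon)}N(t),$$
with $C$ proportional to the norm of the initial data. Hence $y$ and $f$ are $O(e^{-\varepsilon t})$, and so is the whole state, by variation of constants. For $f=\Delta(0)y$, every constant is a solution. ∎

## IV. An Illustrative Example: Global Stabilization of the Pendulum

Consider the pendulum under delayed PD control,
$$\ddot\theta(t)+\frac gL\sin\theta(t)=-k_p\theta(t-\tau)-k_d\dot\theta(t-\tau),\qquad\theta(t)\in\mathbb R.\tag{13}$$
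For $0<\tau<\sqrt{2L/g}$, the tuning of [3, Sec. IV] can be written as
$$\mu=-2+\sqrt{2-\frac{g\tau^2}L},\qquad k_d=\frac{2(1+\mu)e^\mu}{\tau},\qquad k_p=\frac{2(1+\mu-\mu^2)e^\mu}{\tau^2}.\tag{14}$$
It gives the linearization a triple root at $\mu/\tau<0$, with $A=-1-2\mu$ in (2). Let
$$\kappa_0=-\min_{\theta\ne0}\frac{\sin\theta}\theta\approx0.2172.$$

**Proposition 13.** *For every $\tau\in(0,\sqrt{2L/g})$, the linearization of (13)–(14) has a nonnegative fundamental solution. In this range of delays, the origin of (13) is globally exponentially stable if and only if $\tau<\tau_*$, where $\tau_*\approx0.269\sqrt{L/g}$ is the unique delay for which $k_p=\kappa_0g/L$.*

*Proof.* The first claim is Theorem 8(a) with $(n,m)=(2,1)$. Since $A<3$, Remark 9 shows that all real roots are negative. In particular, $\Delta(0)=k_p+g/L>0$.

Equation (13) has the form (1) with $f=\frac gL(\theta-\sin\theta)$, and $|f|\le(1+\kappa_0)\frac gL|\theta|$. Corollary 12 gives global exponential stability if $k_p>\kappa_0g/L$. Otherwise, $-k_pL/g\in[-\kappa_0,1)$, so the equation $\sin\theta/\theta=-k_pL/g$ has a solution $\theta\neq0$. This is a second equilibrium.

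By (14), the condition $k_p>\kappa_0g/L$ reads
$$2(1+\mu-\mu^2)e^\mu>\kappa_0\big(2-(\mu+2)^2\big).$$
On $(-2,-2+\sqrt2)$, the left side has derivative $2(2+\mu)(1-\mu)e^\mu>0$ and the right side decreases. The inequality fails at the left endpoint and holds at the right one. Equality thus occurs exactly once, numerically at $\mu\approx-0.61155$. Since $\mu$ decreases with $\tau$, the result follows. ∎

## V. Conclusion

For retarded equations (1), a real root of multiplicity $n+m$ makes the fundamental solution nonnegative at all times, despite the infinitely many oscillatory modes. In stable closed loops, this yields a monotone step response from $f$ to $y$, exact gains, and a sharp margin for nonlinear perturbations.

Three cases are not settled here:

- $m=n-1$ with exactly $n+m$ real roots that do not all coincide;
- neutral equations with general distinct real roots;
- dominant roots of multiplicity below $n+m$ that lie between the bounds of Proposition 11(b) and Theorem 10.

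In particular, we do not know whether a dominant real root of multiplicity $n+1$ forces $h\ge0$ for every $m\le n$.
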